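\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Lloc}{L^2_{\mathrm{loc}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{On the Solvability of Non-smooth Output Regulation by Linear Regulators of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Repetitive control tracks periodic discontinuous signals robustly. We determine how much further linear feedback can go. We consider minimal single-input single-output plants with a feedforward term and no imaginary zeros, and bounded piecewise Lipschitz exogenous signals with an average dwell time. The regulator is linear, of finite or infinite dimension. It must provide uniform exponential stability and drive the error to zero in mean square over unit time windows. We first give necessary and sufficient conditions for the existence of a time-invariant regulator and of a robust time-varying one. We then prove that either condition confines the jumps of every limit of time shifts of the signal to finitely many arithmetic progressions. Finally, we consider signals that obey a linear time-invariant differential equation with bounded derivatives between switchings, such as square, triangular and pulse-width-modulated waves. For these, a time-invariant regulator exists if and only if a repetitive regulator with finitely many delays solves the problem.
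\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In output regulation, a feedback law must stabilize a plant and make an error vanish despite references and disturbances produced by an exosystem. For linear time-invariant (LTI) exosystems, \citet{davison} and \citet{francis} showed that a linear regulator containing an internal model achieves this robustly, that is, for all plants near the nominal one. For plants with a feedforward term, repetitive control extends the result to all signals of a given period, smooth or not, by using a delay line as the internal model \citep{hara,weiss}. Several delay lines handle sums of periodic signals \citep{owens}. Periodicity of the jumps is also a standing hypothesis in the robust hybrid designs of \citet{marconi} and \citet{carnevale}.

Many non-smooth signals, for instance pulse width modulation (PWM) waves, need not be periodic. \citet{niu25} studied the resulting non-smooth non-periodic output regulation (NNOR) problem and designed linear time-varying regulators for it, with robustness obtained under additional structural hypotheses. \citet{niu26} characterized the solvability of the associated quasi-regulator equations, which provide an error-zeroing input. This leaves the question of when linear feedback can produce that input from the error alone, robustly or without time-varying coefficients. In particular, is periodicity a convenience of the existing designs, or is it necessary?

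This paper answers the question for bounded piecewise Lipschitz signals with an average dwell time, and for minimal plants with a feedforward term and no imaginary zeros. The regulator may be any well-posed causal linear operator. Stability is uniform and exponential, and the error is measured in mean square over unit windows. The answers involve the \textit{limit signals}, namely the limits of forward time shifts of the exogenous signal.
\begin{itemize}
\item A time-invariant regulator exists if and only if the frequencies of all limit signals together have bounded density. A robust time-varying regulator exists if and only if the frequencies of each limit signal have bounded density, with a common bound (Theorem~\ref{thm:solvability}).
\item In either case, the jumps of every limit signal lie on finitely many arithmetic progressions (Theorem~\ref{thm:jumps}).
\item Suppose the signal obeys an LTI differential equation with bounded derivatives between switchings. If some time-invariant regulator solves the problem, then a repetitive regulator with finitely many delays solves it robustly (Theorem~\ref{thm:repetitive}). If the signal is also recurrent, a robust linear regulator exists exactly when the signal is a finite sum of modulated periodic signals (Corollary~\ref{cor:recurrent}).
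\end{itemize}
For example, there is a sinusoidally modulated PWM wave for which the quasi-regulator equations are solvable but no robust linear regulator of any dimension exists.

The closest impossibility results are those of \citet{zha26a}, who showed that finite-dimensional linear internal models generally fail for uncertain time-varying systems. Their argument counts dimensions, so it does not restrict infinite-dimensional regulators. Infinite-dimensional internal models for non-smooth signals have been constructed under weaker notions of stability, see \citet{paunonen}. The passage from frequencies to jump times is related to the theory of Fourier quasicrystals. \citet{lev15} and \citet[Theorem~2.2]{lev17} proved that a measure on the line with uniformly separated atoms and spectrum of bounded density has a periodic structure; see also \citet{baake}. A merely discrete spectrum is not enough \citep{kurasov}. Our problem requires more: jumps may be arbitrarily close, and one finite set of delays must serve all limit signals at once. We prove this uniform statement in Proposition~\ref{prop:combs}.

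Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:solv} gives the solvability conditions. Section~\ref{sec:jumps} derives their consequences for the jumps and for repetitive control. Section~\ref{sec:concl} contains concluding remarks.

\textbf{Notation.} For $E\subset\R$, let $\rho(E)=\sup_t\#(E\cap(t,t+1))$. The set $E$ is \textit{sparse} if $\rho(E)<\infty$, and a family of sets is \textit{uniformly sparse} if $\rho$ is bounded on it. We write $|v|_t=\|v\|_{L^2(t,t+1)}$. The relation $v\approx v'$ means that $|v|_t$ and $|v'|_t$ are bounded and $|v-v'|_t\to0$ as $t\to+\infty$. We set $T_hv=v(\cdot-h)$, $\chi_\xi(t)=e^{i\xi t}$ and $\hat\phi(\xi)=\int\phi(t)e^{-i\xi t}dt$. The spectrum $\spec(\sigma)$ of a tempered distribution $\sigma$ is the support of $\hat\sigma$. For a matrix it is the union of the spectra of the entries.

\section{Preliminaries and Linear Regulators}\label{sec:prelim}

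As in \citet{niu26}, consider the real single-input single-output system
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+Bu+d_1, & d_1&=P\omega,\\
e&=Cx+Du+d_2, & d_2&=Q\omega,
\end{aligned}
\end{equation}
with $x(t)\in\R^n$, $n\ge1$, driven by the explicit generator $\omega(t)=\Lambda(t)\omega_0$, $\Lambda(t)\in\R^{\nu\times\nu}$. The initial time is zero and we put $\Lambda(t)=0$ for $t<0$. Let $\alpha(s)=\det(sI-A)$ and let $\beta/\alpha$ be the transfer function from $u$ to $e$.

\begin{assum}\label{as:plant}
The realization $(A,B,C,D)$ is minimal, $D\neq0$, and $\beta$ has no roots on the imaginary axis.
\end{assum}

The case $D\ne0$ is the relevant one for discontinuous references: if $D=0$, a jump of $Q\Lambda$ already makes the quasi-regulator equations unsolvable \citep[Theorem~1]{niu26}.

\begin{assum}\label{as:signal}
The function $\Lambda$ is bounded and piecewise Lipschitz with a sparse switching set $\mathcal T$, \textit{i.e.}, it is Lipschitz with one constant on all components of $\R\setminus\mathcal T$.
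\end{assum}

Sparseness of $\mathcal T$ is the usual average dwell-time condition. It allows arbitrarily short pulses.

A \textit{limit signal} is a limit in $\Lloc(\R)$ of a sequence $\Lambda(\cdot+t_k)$ with $t_k\to+\infty$. The set of limit signals is denoted by $\mathcal W$. Every sequence $t_k\to+\infty$ has a subsequence producing a limit signal: first make the sets $\mathcal T-t_k$ converge locally, then apply the Arzel\`a--Ascoli theorem away from their limit. This also shows that all $W\in\mathcal W$ satisfy Assumption~\ref{as:signal} with the same constants as $\Lambda$. By the same compactness, we can fix $W_k\in\mathcal W$, $k=0,1,\dots$, such that
\begin{equation}\label{eq:nearest}
\Lambda(\cdot+k)-W_k\to0\quad\text{in }\Lloc(\R).
\end{equation}

We describe regulators by their input-output maps. These act on functions in $\Lloc$ that vanish for $t<0$; any other argument is first cut off at $t=0$. For a causal linear operator $\mathcal H$, let $\mathcal H_{kj}$ be its block from $L^2(j,j+1)$ to $L^2(k,k+1)$, and set
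\[
\|\mathcal H\|_\gamma=\sum_{l\ge0}e^{\gamma l}\sup_{j\ge0}\|\mathcal H_{j+l,j}\|.
\]
The operators for which this norm is finite form a Banach algebra. We call $\mathcal H$ \textit{exponentially stable} if $\|\mathcal H\|_\gamma<\infty$ for some $\gamma>0$. Such operators preserve the relation $\approx$.

\begin{defn}\label{def:regulator}
A \textit{linear regulator} is a law $u=\mathcal Ke$, where $\mathcal K$ is a real causal linear operator with $\sup_k\|\mathcal K_{kk}\|<\infty$, such that the following hold.
\begin{itemize}
\item[\textbf{(S)}] For $x(0)=0$ and arbitrary $d_1,d_2\in\Lloc$, the closed loop has a unique solution, and the map $(d_1,d_2)\mapsto(x,u,e)$ is causal and exponentially stable.
\item[\textbf{(R)}] With $d_1=P\omega$ and $d_2=Q\omega$, we have $e\approx0$ for all $P$, $Q$ and $\omega_0$.
\end{itemize}
The regulator is \textit{time-invariant} if $\mathcal K$ commutes with $T_h$ for all $h\ge0$. It is \textit{robust} if (S) and (R) hold, with the same $\mathcal K$, on a neighbourhood of $(A,B,C,D)$.
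\end{defn}

The bound on $\mathcal K_{kk}$ is a well-posedness requirement. It holds for time-varying systems with bounded coefficients, for delay systems, and for well-posed infinite-dimensional LTI systems. A nonzero $x(0)$ needs no separate treatment, since subtracting $e^{-t}x(0)$ from $x$ changes $d_1$ and $d_2$ by exponentially decaying terms. Condition (R) is implied by $e(t)\to0$, so all necessary conditions below also apply to pointwise regulation.

\begin{prob}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signal} hold. Find all generators $\Lambda$ that admit a time-invariant linear regulator, and all that admit a robust linear regulator.
\end{prob}

We close the section with some standard tools. A \textit{filter} is a function $H(s)$ that is bounded and analytic near a strip $|\re s|\le\gamma$, with $\gamma>0$. The Fourier multiplier $H(i\xi)$ is bounded on $L^2(e^{\pm2\gamma t}dt)$, which gives
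\begin{equation}\label{eq:filter}
|Hv|_k\le e^{\gamma}\sup|H|\sum_{j\in\mathbb Z}e^{-\gamma|k-j|}|v|_j .
\end{equation}
Hence filters act on all functions with $\sup_t|v|_t<\infty$. They preserve $\approx$, compose by multiplication, commute with convolutions, and satisfy $H\chi_\xi=H(i\xi)\chi_\xi$. A filter that is also bounded and analytic for $\re s>0$ is causal.

A \textit{pulse train} is a bounded function $a:\R\to\mathbb C$ whose support $\supp a=\{t:a(t)\neq0\}$ is sparse. We identify it with the measure $\sum_ta(t)\delta_t$. In the following facts, $\sigma$ is a bounded function or a pulse train.
\begin{itemize}
\item[(F1)] If $\spec(\sigma)$ is sparse, there are numbers $c_\xi(\sigma)$, nonzero exactly on $\spec(\sigma)$, such that $\psi*\sigma=\sum_\xi c_\xi(\sigma)\hat\psi(\xi)\chi_\xi$ whenever $\hat\psi\in C_c^\infty$. Indeed, a bounded function with finite spectrum is a trigonometric polynomial. Hence $\kappa*\sigma=0$ for every finite measure $\kappa$ with $\hat\kappa=0$ on $\spec(\sigma)$. If $\sigma$ is a function, also $H\sigma=0$ for every filter vanishing on $i\spec(\sigma)$.
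\item[(F2)] If $\kappa$ is a finite measure and $\kappa*\sigma=0$, then $\hat\kappa=0$ on $\spec(\sigma)$. This follows from \citet[Theorem~9.3]{rudin} after smoothing $\kappa$ and $\sigma$.
\item[(F3)] If $\sigma_k\to\sigma$ as tempered distributions, every neighbourhood of a point of $\spec(\sigma)$ meets $\spec(\sigma_k)$ for all large $k$. The same holds for supports.
\item[(F4)] For every countable $E\subset\R$ there are $\theta_k\to+\infty$ with $e^{i\theta_kx}\to1$ for all $x\in E$ (Dirichlet's theorem).
\end{itemize}

\section{Solvability by Linear Regulators}\label{sec:solv}

The necessity argument rests on the observation that a regulator with fading memory can cancel only those signals that it can predict from their past. We first show that predictability limits the number of frequencies.

\begin{lem}\label{lem:prediction}
Let $\mathcal V\subset L^\infty(\R)$ be a translation-invariant complex linear space. Suppose that, for some $c,\gamma>0$,
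\begin{equation}\label{eq:prediction}
|f|_0\le c\sum_{l\ge1}e^{-\gamma l}|f|_{-l}\qquad\text{for all }f\in\mathcal V.
\end{equation}
Then $\rho\big(\bigcup_{f\in\mathcal V}\spec(f)\big)$ is bounded by a constant depending only on $c$ and $\gamma$.
\end{lem}
\begin{pf}
By the Cauchy--Schwarz inequality, $|f|_0^2\le c_1^2\int_{-\infty}^0e^{\gamma t}|f|^2dt$, with $c_1$ depending only on $c$ and $\gamma$. Fix $\theta\in\R$. The Hahn--Banach and Riesz theorems give a function $g$ on $(-\infty,0)$, with $\int e^{-\gamma t}|g|^2dt\le c_1^2$, such that
\[
\int_0^1fe^{-i\theta t}dt=\int_{-\infty}^0fge^{-i\theta t}dt\qquad(f\in\mathcal V).
\]
This identity holds for all translates of $f$. By (F2), the function
\[
H_g(z)=\int_0^1e^{izt}dt-\int_{-\infty}^0g(t)e^{izt}dt
\]
vanishes on $\spec(f)-\theta$ for every $f\in\mathcal V$. As $g$ ranges over the weakly compact ball above, the functions $H_g$ form a compact family of analytic functions on $|\operatorname{Im}z|<\gamma/2$. None is identically zero, by uniqueness of the Fourier transform. Hurwitz's theorem then bounds their number of zeros in $[0,1]$ uniformly. Since $\theta$ is arbitrary, the claim follows. \done
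\end{pf}

Let $\mathcal S$ denote the nominal closed-loop map $d_2\mapsto e$, extended to complex signals. Condition (R) gives $\mathcal S\lambda\approx0$ for every entry $\lambda$ of $\Lambda$. A time-varying regulator might achieve this only for one particular timing of $\lambda$. Robustness removes this possibility.

\begin{lem}\label{lem:robust}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signal} hold and the regulator is robust. There is a half-line $J$, equal to $[0,\infty)$ or $(-\infty,0]$, such that $\mathcal S(g*\lambda)\approx0$ for every $g\in L^1(J)$ and every entry $\lambda$ of $\Lambda$.
\end{lem}
\begin{pf}
By (S), $\mathcal N=\{d\in L^\infty:\mathcal Sd\approx0\}$ is a closed subspace of $L^\infty$. Let $q$ be a real polynomial of degree less than $n_\beta=\deg\beta$. By controllability, $q=\eta\operatorname{adj}(sI-A)B$ for some row $\eta$. Replace $C$ by $C+\varepsilon\eta$, with $\varepsilon$ real and small, and take $P=0$, $Q\omega=\lambda$, $x(0)=0$. Then $e\approx0$ and $|x|_t$ is bounded. The transfer functions from $u$ to $e-\lambda$ and to $\eta x$ are $(\beta+\varepsilon q)/\alpha$ and $q/\alpha$, so
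\[
\frac{\beta+\varepsilon q}{(s+1)^{n_\beta}}\,\eta x=\frac{q}{(s+1)^{n_\beta}}\,(e-\lambda).
\]
The filter on the left is invertible, whence $\eta x\approx-\frac{q}{\beta+\varepsilon q}\lambda$. The same trajectory solves the nominal loop with $d_2=\lambda+\varepsilon\eta x$. Therefore
\[
\frac{\beta}{\beta+\varepsilon q}\,\lambda=\sum_{j\ge0}(-\varepsilon)^j\Big(\frac q\beta\Big)^j\lambda\in\mathcal N .
\]
The series converges in $L^\infty$ for small $\varepsilon$, because $q/\beta$ has an integrable kernel. Hence every coefficient $(q/\beta)^j\lambda$ lies in $\mathcal N$. This coefficient is polynomial in $q$, so the conclusion extends to complex $q$.

Now take $q=\beta/(s-z)$, where $z$ is a root of $\beta$. Then $(s-z)^{-j}\lambda\in\mathcal N$ for all $j\ge1$. The kernels of these filters are multiples of $t^{j-1}e^{zt}$ on the half-line $J$ where $e^{zt}$ decays. Their span is dense in $L^1(J)$, since a bounded function annihilating all of them has a Laplace transform with a zero of infinite order. \done
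\end{pf}

For sufficiency, we switch the Youla parameter of a stabilizing controller, a device used by \citet{hespanha} to preserve stability.

\begin{prop}\label{prop:design}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signal} hold. Let $\Theta_k$, $k\ge0$, be analytic on $\re s>-1$ and real for real $s$. Suppose that, uniformly in $k$, they are bounded there and bounded away from zero on each half-plane $\re s\ge\varepsilon>0$. If $\Theta_k$ vanishes on $i\spec(W_k)$, with $W_k$ as in~\eqref{eq:nearest}, then a robust linear regulator exists. If moreover $\Theta_k=\Theta$ for all $k$, the regulator is time-invariant, with transfer function $K_1+K_2/\Theta$ for some proper rational $K_1$ and $K_2$.
\end{prop}
\begin{pf}
\textit{Factorization.} Choose $L$ so that all eigenvalues of $A_L=A-LC$ equal $-1$. System~\eqref{eq:plant} is equivalent to
\begin{equation}\label{eq:coprime}
\begin{aligned}
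\dot x&=A_Lx+(B-LD)u+L(e-d_2)+d_1,\\
Me&=Nu+f,
\end{aligned}
\end{equation}
where
\begin{align*}
M&=1-C(sI-A_L)^{-1}L,\\
N&=D+C(sI-A_L)^{-1}(B-LD),\\
f&=Md_2+C(sI-A_L)^{-1}d_1 .
\end{align*}
Here $M=\alpha/(s+1)^n$ and $N=\beta/(s+1)^n$. By minimality there are real proper rational $X_0,Y_0$, with poles only at $-1$, such that $MX_0+NY_0=1$. Fix $\gamma\in(0,1/2)$ such that $\beta$ has no roots in $|\re s|\le2\gamma$.

\textit{The regulator.} By Hermite interpolation, choose $R_k=1+r_k(s)/(s+1)^n$, with $r_k$ a real polynomial of degree less than $n$, such that $R_k\Theta_k-X_0$ vanishes at the right half-plane roots of $\beta$, counted with multiplicity. By Cauchy's estimates for $1/\Theta_k$, the coefficients of $r_k$ can be taken bounded in $k$. Consequently,
\[
F_k=(R_k\Theta_k-X_0)/N
\]
is analytic and uniformly bounded on $\re s\ge-2\gamma$. Moreover, $1/(R_k\Theta_k)$ is uniformly bounded on a fixed right half-plane. Define
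\begin{gather*}
(\mathcal Fv)(t)=(F_kv)(t)\quad\text{for }t\in[k,k+1),\\
\mathcal X=X_0+N\mathcal F,\qquad\mathcal Y=Y_0-M\mathcal F.
\end{gather*}
These operators have finite norm $\|\cdot\|_\gamma$ by~\eqref{eq:filter}, and $M\mathcal X+N\mathcal Y=I$. The block $\mathcal X_{kk}$ is the diagonal block of the filter $R_k\Theta_k$, so it has a causal inverse that is bounded uniformly in $k$. Solving interval by interval shows that $\mathcal X$ has a causal inverse on $\Lloc$. Put $\mathcal K=-\mathcal Y\mathcal X^{-1}$. Its diagonal blocks are uniformly bounded. If $\Theta_k=\Theta$, take $R_k=R$; then $\mathcal K$ has transfer function $M/N-1/(NR\Theta)$.

\textit{Stability.} For a nearby plant, form~\eqref{eq:coprime} with the same $L$, and call the resulting quantities $M',N',f'$. With $z=\mathcal X^{-1}e$, the loop becomes $e=\mathcal Xz$, $u=-\mathcal Yz$ and $(I+\mathcal D)z=f'$, where
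\[
I+\mathcal D=M'\mathcal X+N'\mathcal Y=I+(M'-M)\mathcal X+(N'-N)\mathcal Y .
\]
Near the nominal plant $\|\mathcal D\|_\gamma<1$. The Neumann series and the first equation in~\eqref{eq:coprime} give (S).

\textit{Regulation.} Let $v=H\lambda$, where $H$ is a rational filter and $\lambda$ is an entry of $\Lambda$. Let $w_k$ be the corresponding entry of $W_k$. The filters $H_k=(F_k+X_0/N)H=R_k\Theta_kH/N$ are uniformly bounded on a common strip, and $H_kw_k=0$ by (F1). Hence, by~\eqref{eq:nearest} and~\eqref{eq:filter},
\[
|H_k\lambda|_k=\big|H_k\big(\lambda(\cdot+k)-w_k\big)\big|_0\to0 .
\]
Thus $\mathcal Fv\approx-(X_0/N)v$, which gives
\begin{equation}\label{eq:steady}
\mathcal Xv\approx0,\qquad\mathcal Yv\approx N^{-1}v .
\end{equation}
For nearby plants $1/N'$ is a filter, and $z^*=(N/N')f'$ is a finite sum of signals $H\lambda$. By~\eqref{eq:steady}, $(I+\mathcal D)z^*\approx f'$. Therefore $z\approx z^*$ and $e=\mathcal Xz\approx0$. \done
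\end{pf}

We can now state the solvability conditions.

\begin{thm}\label{thm:solvability}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signal} hold.
\begin{itemize}
\item[(a)] A time-invariant linear regulator exists if and only if $\bigcup_{W\in\mathcal W}\spec(W)$ is sparse. It can then be chosen robust.
\item[(b)] A robust linear regulator exists if and only if $\sup_{W\in\mathcal W}\rho(\spec(W))<\infty$.
\end{itemize}
\end{thm}
\begin{pf}
\textit{Necessity.} Let $\mathcal G$ be the open-loop map from $u$ to $Cx+Du$. The loop equation gives $(I-\mathcal G_{kk}\mathcal K_{kk})\mathcal S_{kk}=I$, so the blocks $\mathcal S_{kk}$ have uniformly bounded left inverses. Together with (S), this yields $c,\gamma>0$ such that
\begin{equation}\label{eq:lower}
|d|_k\le c|\mathcal Sd|_k+c\sum_{l\ge1}e^{-\gamma l}|d|_{k-l}
\end{equation}
for all $d$ and all integers $k\ge0$. Passing to the limit, we see that~\eqref{eq:prediction} holds for $f$ whenever there are uniformly bounded signals $v_j$ and integers $k_j\to\infty$ with
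\begin{equation}\label{eq:approx}
v_j(\cdot+k_j)\to f\ \text{ in }\Lloc,\qquad|\mathcal Sv_j|_{k_j}\to0 .
\end{equation}

In case (a), let $\mathcal V$ be the span of all entries of all limit signals. It is translation invariant. Write $f\in\mathcal V$ as a finite sum $\sum_lc_lw_l$, with $w_l=\lim_j\lambda_l(\cdot+t_{jl})$. Take integers $k_j\ge\max_lt_{jl}$ and set $v_j=\sum_lc_lT_{k_j-t_{jl}}\lambda_l$. Since $\mathcal S$ commutes with delays,
\[
|\mathcal Sv_j|_{k_j}\le\sum_l|c_l|\,|\mathcal S\lambda_l|_{t_{jl}}\to0 .
\]
Thus~\eqref{eq:approx} holds and Lemma~\ref{lem:prediction} applies.

In case (b), fix $W\in\mathcal W$. After a translation, which does not change its spectrum, $W=\lim_j\Lambda(\cdot+m_j)$ with integers $m_j$. Let $\mathcal V$ consist of the sums $f=\sum_lg_l*w_l$, where the $w_l$ are the entries of $W$ and $g_l\in C_c^\infty$. Given $f$, choose an integer $m$ such that all $T_mg_l$ are supported in $J$, and put $v=\sum_l(T_mg_l)*\lambda_l$. Lemma~\ref{lem:robust} gives $\mathcal Sv\approx0$, so~\eqref{eq:approx} holds with $v_j=v$ and $k_j=m_j+m$. The space $\mathcal V$ is translation invariant, and the spectra of its elements cover $\spec(W)$. Lemma~\ref{lem:prediction} therefore bounds $\rho(\spec(W))$ independently of $W$.

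\textit{Sufficiency.} Let $Z_k=\bigcup_W\spec(W)$ in case (a) and $Z_k=\spec(W_k)$ in case (b). These sets are symmetric and uniformly sparse. Define
\[
\Theta_k(s)=\prod_{\xi\in Z_k}\frac{s-i\xi}{s+2-i\xi},
\]
where the factors for $\pm\xi$ are paired, so that the product converges. We have $|\Theta_k|\le1$ on $\re s>-1$. For $\tau\ge\varepsilon>0$ and $y\in\R$,
\[
\log|\Theta_k(\tau+iy)|^{-2}\le\sum_{\xi\in Z_k}\frac{4\tau+4}{\tau^2+(y-\xi)^2}\le c_\varepsilon\,\rho(Z_k).
\]
Proposition~\ref{prop:design} completes the proof. \done
\end{pf}

\begin{rem}
Necessity in (a) does not use Assumption~\ref{as:plant}. Necessity in (b) uses only that $(A,B)$ is controllable and that $\beta$ is non-constant without imaginary roots. Both statements, and Theorem~\ref{thm:jumps} below, therefore also hold for such plants with $D=0$, whatever the relative degree.
\end{rem}

\section{Periodicity of the Jumps}\label{sec:jumps}

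Theorem~\ref{thm:solvability} only counts frequencies and imposes no arithmetic relation on them. We now show that jumps force such relations. A \textit{comb} is a pulse train of the form $c\sum_{k\in\mathbb Z}\zeta^k\delta_{\tau+kh}$, with $h>0$ and $|\zeta|=1$. A \textit{repetitive operator} is a finite product
\begin{equation}\label{eq:Phi}
\Phi=\prod_{j}(I-\zeta_jT_{h_j}),\qquad h_j>0,\quad|\zeta_j|=1,
\end{equation}
with transfer function $\Phi(s)=\prod_j(1-\zeta_je^{-sh_j})$. Every finite sum of combs is annihilated by such an operator. The main step is the following uniform result.

\begin{prop}\label{prop:combs}
Consider a family of pulse trains with uniformly sparse supports, whose spectra lie in one sparse set. Then each member is a finite sum of combs, and a single repetitive operator annihilates the whole family.
\end{prop}

The proof occupies the next five lemmas. The first is a uniqueness estimate of the classical Ingham--Kahane type; compare \citet[Corollary~3.4]{lev17}.

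\begin{lem}\label{lem:window}
Let $Z$ be sparse. There are $r>0$ and constants $C_\delta$ such that
\[
|c_\xi(a)|\le C_\delta\sum_{|x-t|<r}|a(x)|
\]
for every pulse train $a$ with $\spec(a)\subset Z$, every $t\in\R$, and every $\xi\in Z$ at distance at least $\delta>0$ from $Z\setminus\{\xi\}$.
\end{lem}
\begin{pf}
Fix $\psi\in C_c^\infty(-1,1)$ with $\hat\psi(0)=1$. Choose $\ell$ so large that, for every $\ell$-separated set $E$, the matrix $(\hat\psi(x-y))_{x,y\in E}$ is within $1/2$ of the identity as an operator on summable sequences. If $\xi\in E$, inverting this matrix gives a function $\psi\sum_{y\in E}v_y\chi_y$, with $\sum|v_y|\le2$, whose transform is one at $\xi$ and zero on the rest of $E$.

Let $m$ bound the number of points of $Z$ in a closed interval of length $2\ell$. The points of $Z$ at distance at least $\ell$ from $\xi$ split into $m$ sets that are $\ell$-separated. Apply the construction to each of them, with $\xi$ added. For each of the fewer than $m$ remaining points $\eta\ne\xi$, take the function with transform $\hat\psi(x-\xi)\big(1+\frac{x-\xi}{\xi-\eta}\big)$. The convolution $\phi$ of all these functions is continuous, supported in $(-2m,2m)$, and bounded by a constant $C_\delta$. Its transform is one at $\xi$ and zero on $Z\setminus\{\xi\}$. By (F1), $\phi*a=c_\xi(a)\chi_\xi$. Evaluate at $t$ and take $r=2m$. \done
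\end{pf}

We call an open interval of length $2r$ a \textit{window}. By Lemma~\ref{lem:window}, a nonzero pulse train with spectrum in $Z$ has a pulse in every window.

We shall take \textit{pointwise} limits of pulse trains. Every uniformly bounded sequence has a pointwise convergent subsequence, since the union of the supports is countable. Such a limit retains only those pulses that recur at exactly the same time, which is how exact periods will appear. To control its spectrum we need one more property. Call a sparse set $Z$ \textit{regular} if, for every $\xi\in\R$, there are $\delta>0$ and a finite atomic measure $\kappa$ such that $\hat\kappa(\xi)=1$ and
\begin{equation}\label{eq:regular}
\hat\kappa(\eta)\ne0\ \Longrightarrow\ \#\big(Z\cap(\eta-\delta,\eta+\delta)\big)\le\#(Z\cap\{\xi\}).
\end{equation}
Regularity can always be arranged by multiplying by a \textit{character}, that is, a possibly discontinuous homomorphism from $\R$ to the unit circle.

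\begin{lem}\label{lem:twist}
Let $a_1,a_2,\dots$ be pulse trains whose spectra have sparse union. There is a character $\chi$ such that $Z_\chi=\bigcup_k\spec(\chi a_k)$ is sparse and regular.
\end{lem}
\begin{pf}
Let $\Gamma$ be the countable group generated by the supports, and let $G$ be its compact metrizable group of characters. Each of these extends to $\R$, because the circle is divisible. The maps $\chi\mapsto\chi a_k$ are continuous from $G$ into the tempered distributions. By (F3), $n_I(\chi)=\#(Z_\chi\cap I)$ is lower semicontinuous for each bounded open interval $I$. Also $Z_{\chi\chi_\theta}=Z_\chi+\theta$, and the $\chi_\theta$ are dense in $G$ by Kronecker's theorem. Hence $\rho(Z_\chi)\le\rho(Z_1)$ for all $\chi$, and each $n_I$ is bounded.

A bounded, integer-valued, lower semicontinuous function is constant near any point where it attains its maximum over an open set. It is therefore locally constant on a dense open set. By Baire's theorem, there is $\chi$ at which $n_I$ is locally constant for every $I$ with rational endpoints.

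Given $\xi$, choose such an interval $I\supset(\xi-\delta,\xi+\delta)$ with $Z_\chi\cap I\subset\{\xi\}$. There are $x_1,\dots,x_l\in\Gamma$ and $\varepsilon>0$ such that
\[
\#(Z_\chi\cap(I+\theta))=n_I(\chi\chi_{-\theta})=\#(Z_\chi\cap\{\xi\})
\]
whenever $|e^{i\theta x_j}-1|<\varepsilon$ for all $j$. Take a smooth function $\phi$ on the circle, supported in $|z-1|<\varepsilon$, with $\phi(1)=1$. Its Fourier series converges absolutely, so $\hat\kappa(\eta)=\prod_j\phi(e^{i(\eta-\xi)x_j})$ defines a finite atomic measure satisfying~\eqref{eq:regular}. \done
\end{pf}

In the next three lemmas, $Z$ is sparse and regular, and $\mathcal A$ is the linear space of pulse trains with spectrum in $Z$. This space is translation invariant.

\begin{lem}\label{lem:limits}
Let $\bar\rho>0$ and $\mathcal A_{\bar\rho}=\{a\in\mathcal A:\rho(\supp a)\le\bar\rho\}$.
\begin{itemize}
\item[(i)] The pointwise limit of a uniformly bounded sequence in $\mathcal A_{\bar\rho}$ belongs to $\mathcal A_{\bar\rho}$.
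\item[(ii)] There is $c$ such that $\sup_\R|a|\le c\max_I|a|$ for all $a\in\mathcal A_{\bar\rho}$ and all windows $I$.
\end{itemize}
\end{lem}
\begin{pf}
Let $a_k\to a$ pointwise and boundedly. Every finite subset of $\supp a$ is eventually contained in $\supp a_k$, so $\rho(\supp a)\le\bar\rho$. If $\kappa$ is a finite atomic measure, then $\kappa*a_k$ is atomic, with mass $\sum_y\kappa(\{y\})a_k(t-y)$ at $t$. By dominated convergence, these masses tend to those of $\kappa*a$.

(i) Let $\xi\notin Z$ and take $\kappa$ from~\eqref{eq:regular}. Then $\hat\kappa=0$ on $Z$, so $\kappa*a_k=0$ by (F1). Hence $\kappa*a=0$, and $\xi\notin\spec(a)$ by (F2).

(ii) If the claim fails, scaling and translating give $a_k\in\mathcal A_{\bar\rho}$ and windows $I_k$ with $\sup|a_k|=1$, $|a_k(0)|\ge1/2$ and $\max_{I_k}|a_k|\to0$. By (i), a subsequence converges pointwise to a nonzero $a\in\mathcal A$. Pick $\xi\in\spec(a)$ and take $\delta,\kappa$ from~\eqref{eq:regular}. Every $\eta\in Z$ with $\hat\kappa(\eta)\ne0$ is at distance at least $\delta$ from the rest of $Z$. Lemma~\ref{lem:window} gives
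\[
\varepsilon_k:=\sup_{\eta\in Z}|\hat\kappa(\eta)c_\eta(a_k)|\to0 .
\]
Fix $\psi$ with $\hat\psi\in C_c^\infty$ and $\psi(0)=1$. Convolving with $\psi(\tau\,\cdot)$ and using (F1), we find that the mass of $\kappa*a_k$ at $t$ equals
\[
\lim_{\tau\to\infty}\frac1\tau\sum_{\eta\in Z}\hat\psi(\eta/\tau)\,\hat\kappa(\eta)\,c_\eta(a_k)\,e^{i\eta t}.
\]
Since $Z$ is sparse, this is $O(\varepsilon_k)$. Thus $\kappa*a=0$, which contradicts (F2) because $\hat\kappa(\xi)=1$. \done
\end{pf}

The next lemma turns almost periods into exact ones. \citet{favorov} did this under a discreteness hypothesis on the differences of the support, which is not available here. The dimension count at the end of the proof is in the spirit of \citet{amrein}.

\begin{lem}\label{lem:single}
Every $a\in\mathcal A$ is a finite sum of combs.
\end{lem}
\begin{pf}
We use induction on the largest number $m(a)$ of pulses of $a$ in a window. If $m(a)=0$, then $a=0$. Otherwise, fix $x_0\in\supp a$. By (F4), there are $h_k\to\infty$ with $e^{ih_k\xi}\to1$ for all $\xi\in Z$. Then $a_k=a(\cdot+h_k)$ tends to $a$ as a tempered distribution. Indeed, (F1) gives convergence on the dense set of test functions with compactly supported transform, and the translates of $a$ are equicontinuous functionals.

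Testing against narrow bumps at $x_0$ yields $\varepsilon_k\to0$ such that $|a_k(x_0+\varepsilon_k)|\ge|a(x_0)|/(2m(a))$ for large $k$. Replace $h_k$ by $h_k+\varepsilon_k$, which preserves the convergence in distributions. By Lemma~\ref{lem:limits}(i), a subsequence of $a_k$ also converges pointwise to some $b\in\mathcal A$, and $b(x_0)\ne0$.

\textit{Case $b\ne a$.} Split $a_k$ into its restrictions to $\supp b$ and to the complement. As distributions, the first part tends to $b$, so the second tends to $a-b$. The two parts have disjoint supports. By (F3), every window $I$ satisfies
\[
\#(I\cap\supp b)+\#(I\cap\supp(a-b))\le m(a).
\]
Both terms are at least one, by Lemma~\ref{lem:window}. Hence $m(b)$ and $m(a-b)$ are smaller than $m(a)$, and the induction hypothesis applies to $b$ and $a-b$.

\textit{Case $b=a$.} Choose a window $I$ such that $E=I\cap\supp a$ has $m(a)$ points. Let
\[
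H=\{h:E+h\subset\supp a\},\quad V=\operatorname{span}\{a(\cdot+h):h\in H\}.
\]
For $h\in H$, maximality implies that the pulses of $a(\cdot+h)$ in $I$ are exactly at $E$. Restriction to $I$ is injective on $\mathcal A$, so $\dim V\le m(a)$. Let $H_0\subset H$ be a finite set of shifts that spans $V$. Since $a_k\to a$ pointwise on the finite set $E+H_0\subset\supp a$, we have $H_0+h\subset H$ for some $h=h_k>0$. Thus translation by $h$ maps $V$ into itself. It is an isometry for the supremum norm, so it is diagonalizable on $V$ with eigenvalues of modulus one. Each eigenvector satisfies $v(\cdot+h)=\zeta v$ and has finitely many pulses in $[0,h)$, so it is a finite sum of combs. Finally, $a\in V$ because $0\in H$. \done
\end{pf}

It remains to make the periods uniform over a family. One passage to the limit is insufficient, because components of small amplitude disappear in it. We therefore subtract the limit, rescale the remainder, and repeat.

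\begin{lem}\label{lem:uniform}
If $a_k\in\mathcal A$ have uniformly sparse supports, then one repetitive operator annihilates infinitely many $a_k$.
\end{lem}
\begin{pf}
Let $I=(-r,r)$. We prove the claim for all such sequences by induction on a common bound $m$ for the number of pulses in $I$. If $m=0$, all $a_k$ vanish. In the inductive step we may assume that no $a_k$ vanishes. Scale $a_k$ so that $\max_I|a_k|=a_k(t_k)=1$ for some $t_k\in I$. By Lemma~\ref{lem:limits}(ii), the scaled sequence is uniformly bounded. By Lemma~\ref{lem:limits}(i), a subsequence of $a_k(\cdot+t_k)$ converges pointwise to some $b\in\mathcal A$ with $b(0)=1$.

For large $k$, the finite set $\supp b\cap(-2r,2r)$ is contained in $\supp a_k-t_k$. Hence $a_k'=a_k-T_{t_k}b$ has no new pulses in $I$, and it has lost the pulse at $t_k$. The trains $a_k'$ lie in $\mathcal A$ and have uniformly sparse supports. By induction, one repetitive operator annihilates infinitely many of them. By Lemma~\ref{lem:single}, another annihilates $b$ and all its translates. The product of the two has the required property. \done
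\end{pf}

\noindent\textbf{Proof of Proposition~\ref{prop:combs}.}
Multiplication by a character $\chi$ maps combs to combs, and
\[
(I-\zeta T_h)(\chi a)=\chi\cdot\big(I-\zeta\overline{\chi(h)}\,T_h\big)a .
\]
So neither conclusion is affected by it. The first conclusion follows from Lemmas~\ref{lem:twist} and~\ref{lem:single}.

For the second, (F1) and (F2) show that $\Phi a=0$ if and only if $\Phi(i\xi)=0$ on $\spec(a)$. We may therefore pass to a countable subfamily with the same union $Z$ of spectra. By Lemma~\ref{lem:twist}, we may assume that $Z$ is regular. The frequencies annihilated by one factor in~\eqref{eq:Phi} form an arithmetic progression. Only countably many progressions contain two points of $Z$, so progressions cut out only countably many subsets of $Z$. Choose one factor for each such subset, and let $\Phi_k$ be the product of the first $k$. Then, for every $\Phi$ and all large $k$, the kernel of $\Phi_k$ in $\mathcal A$ contains that of $\Phi$.

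If no $\Phi_k$ annihilates the family, choose members $a_k$ with $\Phi_ka_k\ne0$. Every repetitive operator then annihilates only finitely many $a_k$, contrary to Lemma~\ref{lem:uniform}. \done

We return to the regulation problem. For a bounded piecewise Lipschitz function $w$ with a sparse switching set, the \textit{jump train} is $J_w(t)=w(t^+)-w(t^-)$.

\begin{lem}\label{lem:jumptrain}
Consider a family of bounded piecewise Lipschitz functions $w$ with uniformly sparse switching sets, whose spectra lie in one sparse set $Z$. Then every $J_w$ is a finite sum of combs, and one repetitive operator $\Phi$ makes all functions $\Phi w$ continuous.
\end{lem}
\begin{pf}
The distributional derivative is $\dot w=J_w+g_w$ with $g_w\in L^\infty$, and $\spec(\dot w)\subset Z$. Given finitely many members of the family, use (F4) to find $\theta_k\to\infty$ with $\chi_{\theta_k}\to1$ at all their jump times. As tempered distributions, $\chi_{\theta_k}J_w\to J_w$ by dominated convergence, and $\chi_{\theta_k}g_w\to0$ by the Riemann--Lebesgue lemma. Thus $J_w$ is the limit of $\chi_{\theta_k}\dot w$, whose spectrum lies in $Z+\theta_k$. By (F3), $\rho(\bigcup_w\spec(J_w))\le\rho(Z)$ for every finite subfamily, and hence for the whole family. Now apply Proposition~\ref{prop:combs} and note that $J_{\Phi w}=\Phi J_w$. \done
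\end{pf}

\begin{thm}\label{thm:jumps}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signal} hold, and a time-invariant or a robust linear regulator exists. Then the jump train of every entry of every limit signal is a finite sum of combs. In particular, the jumps of each limit signal lie on finitely many arithmetic progressions. In the time-invariant case, one repetitive operator $\Phi$ makes $\Phi W$ continuous for all $W\in\mathcal W$.
\end{thm}
\begin{pf}
By Theorem~\ref{thm:solvability}, Lemma~\ref{lem:jumptrain} applies to the entries of each limit signal. In the time-invariant case, it applies to the entries of all limit signals together. \done
\end{pf}

To obtain a complete description in the time domain, we specify the behaviour between switchings.

\begin{assum}\label{as:flow}
There is a monic polynomial $p$ of degree $m\ge1$ such that $p(d/dt)\Lambda=0$ outside $\mathcal T$, and $\Lambda,\dots,\Lambda^{(m-1)}$ are bounded there.
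\end{assum}

This covers square and PWM waves ($p=s$), triangular and sawtooth waves with bounded slopes ($p=s^2$), and bounded trajectories of linear hybrid exosystems with finitely many flow matrices. No pattern is assumed for the switching times or the resets. We call a time-invariant regulator \textit{repetitive} if its transfer function is $K_1(s)+K_2(s)/\Phi(s)$, with $K_1,K_2$ proper rational and $\Phi$ as in~\eqref{eq:Phi}.

\begin{thm}\label{thm:repetitive}
Suppose Assumptions~\ref{as:plant}, \ref{as:signal} and~\ref{as:flow} hold. The following are equivalent.
\begin{itemize}
\item[(i)] A time-invariant linear regulator exists.
\item[(ii)] $\Phi\Lambda\approx0$ for some repetitive operator $\Phi$.
\item[(iii)] A robust repetitive regulator exists.
\end{itemize}
\end{thm}
\begin{pf}
Assume (i). Outside their switching sets, the limit signals satisfy $p(d/dt)W=0$ and have bounded derivatives of every order. Theorem~\ref{thm:jumps} gives $\Phi_1$ such that all $\Phi_1W$ are continuous. The derivatives of their entries again form a family to which Lemma~\ref{lem:jumptrain} applies. After $m$ such steps we obtain one repetitive operator $\Phi_0$ with $\Phi_0W\in C^{m-1}(\R)$ for all $W\in\mathcal W$. Hence $p(d/dt)\Phi_0W=0$ on the whole line. Being bounded, $\Phi_0W$ is a combination of the $\chi_\xi$ with $\xi\in\R$ and $p(i\xi)=0$. Multiplying $\Phi_0$ by the corresponding factors $I-e^{i\xi}T_1$ gives $\Phi$ with $\Phi W=0$ for all $W\in\mathcal W$. Since every sequence $t_k\to\infty$ has a subsequence producing a limit signal, (ii) follows.

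Assume (ii). By adding conjugate factors, we may take $\Phi$ real. Every limit signal satisfies $\Phi W=0$, so $\Phi(s)$ vanishes on $i\spec(W)$ by (F2). Moreover, $\Phi(s)$ is bounded on $\re s>-1$ and bounded away from zero on $\re s\ge\varepsilon>0$. Proposition~\ref{prop:design} with $\Theta=\Phi$ gives (iii). Clearly (iii) implies (i). \done
\end{pf}

Call $\Lambda$ \textit{recurrent} if it coincides almost everywhere on $[0,\infty)$ with one of its limit signals. This is the analogue of Poisson stability of an exosystem. For recurrent generators, time variation brings no advantage.

\begin{cor}\label{cor:recurrent}
Suppose Assumptions~\ref{as:plant}, \ref{as:signal} and~\ref{as:flow} hold and $\Lambda$ is recurrent. A robust linear regulator exists if and only if, for almost all $t\ge0$,
\begin{equation}\label{eq:multi}
\Lambda(t)=\sum_{j=1}^{l}e^{i\theta_jt}\Lambda_j(t),
\end{equation}
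with $\theta_j\in\R$ and bounded periodic functions $\Lambda_j$, whose periods may differ. In that case, a robust repetitive regulator makes $e$ decay exponentially, pointwise almost everywhere.
\end{cor}
\begin{pf}
Let $W^*\in\mathcal W$ agree with $\Lambda$ on $[0,\infty)$. Every limit signal is a limit of translates of $W^*$, so its spectrum lies in $\spec(W^*)$. The two conditions of Theorem~\ref{thm:solvability} therefore coincide. If they hold, Theorem~\ref{thm:repetitive} gives $\Phi W^*=0$.

The decomposition follows by a standard averaging argument \citep{laczkovich}. Write $\Phi=(I-\zeta T_h)\Phi'$, and let $U$ be a weak-$*$ cluster point of $k^{-1}\sum_{j<k}(\zeta T_h)^jW^*$. Then $U=\zeta T_hU$, so $U$ is a term of the form appearing in~\eqref{eq:multi}. Since $\Phi'W^*$ is fixed by $\zeta T_h$, we have $\Phi'(W^*-U)=0$. Induction on the number of factors yields~\eqref{eq:multi}.

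Conversely, \eqref{eq:multi} gives a real $\Phi$ with $\Phi\Lambda=0$ for large $t$, and Theorem~\ref{thm:repetitive} applies. In the proof of Proposition~\ref{prop:design} we then have $e=(I+\mathcal D)^{-1}R\,\Phi f'$, and $\Phi f'$ is bounded by a decaying exponential. The filters $\mathcal X$ and $\mathcal Y$ are causal and are built from rational filters and finitely many delays. They are therefore convolutions with measures $\kappa$ on $[0,\infty)$ satisfying $\int e^{\gamma t}d|\kappa|<\infty$. Near the nominal plant, the Neumann series for $(I+\mathcal D)^{-1}$ converges in this algebra of measures. The exponential bound on $e$ follows. \done
\end{pf}

\begin{rem}
Three scalar generators illustrate the results. All are piecewise constant with a sparse switching set.

(i) Let $\Lambda=2$ on $[k,k+\frac12+\frac14\sin k)$, $k=0,1,\dots$, and $\Lambda=1$ elsewhere on $[0,\infty)$. This sinusoidal PWM wave is recurrent. Since $e^{i}$ is transcendental, the numbers $\sin k$, $k\ge1$, are linearly independent over $\mathbb Q$, so the jumps do not lie on finitely many arithmetic progressions. By Theorem~\ref{thm:jumps}, there is neither a time-invariant nor a robust linear regulator. Yet the quasi-regulator equations are solvable for every minimum-phase plant with $D\ne0$ \citep[Theorem~3 and Proposition~2]{niu26}.

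(ii) Let $\{\cdot\}$ denote the fractional part and let $\theta\in(0,1)$ be irrational. Put $\Lambda=2$ if $\{t\}<\{\theta t\}$ and $\Lambda=1$ otherwise. This PWM wave is not periodic and has arbitrarily short pulses. However,
\[
\Lambda(t)=1+\{(1-\theta)t\}-\{t\}+\{\theta t\},
\]
so a repetitive regulator with delays $1$, $1/\theta$ and $1/(1-\theta)$ solves the problem robustly.

(iii) Let $\Lambda=2+\operatorname{sign}\sin\varphi(t)$ with $\dot\varphi=2+\sin\ln(1+t)$. The limit signals are square waves, and every angular frequency in $[1,3]$ occurs. By Theorem~\ref{thm:solvability}, a robust time-varying regulator exists but a time-invariant one does not. Thus recurrence cannot be dropped from Corollary~\ref{cor:recurrent}.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have characterized the bounded piecewise Lipschitz signals with an average dwell time that admit a time-invariant or a robust linear regulator of any dimension, for minimal plants with a feedforward term and no imaginary zeros. In both cases, the jumps of every limit signal are a finite superposition of modulated periodic patterns. For signals with LTI flow between switchings, repetitive regulators solve every instance that a time-invariant linear regulator can solve. For a signal in the class considered that violates the condition of Theorem~\ref{thm:solvability}(b), a well-posed design must give up linearity, uniform exponential stability, asymptotic regulation, or robustness to unstructured perturbations of the plant matrices. Adaptive schemes such as that of \citet{zha26b} give up linearity. Unbounded signals and unbounded switching rates are not covered here.

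\end{document}
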